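# Dual Representations for Efficient Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a linear dual representation of one good policy suffices to match that policy by trial and error, in polynomial time. The represented object is the policy's *flow*: its discounted visit distribution over state, action and next state. Suppose this flow is an unknown mixture of $k$ given distributions. Then a multiplicative update has regret $\tilde O(\sqrt{\tau(k+\tau)T})$ over $T$ episodes with effective horizon $\tau$. The update uses no simulator of the environment and no class of value functions. Neither its regret nor its running time depends on the number of states or actions, and the dynamics may be arbitrary wherever the good policy does not go. We extend the regret guarantee to arbitrary linear subspaces of flows and to the successor matrix representation of Wang, Lizotte, Bowling and Schuurmans, with polynomial running time for the latter in finite horizon problems. Finally, we show that a refined form of the bound is minimax optimal up to logarithms, and that learning takes exponentially many episodes if only the state-action visit distribution is represented.

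**Keywords:** Reinforcement Learning, Exploration, Duality, Successor Representation, Approximation

## 1. Introduction

Function approximation in reinforcement learning (RL) rests on the hope that a solution which can be represented can also be learned. For value functions this hope is false. If the optimal value function is a linear combination of known features, exponentially many samples can still be required, even with a simulator (Weisz et al., 2021, 2022). Representing both the optimal state values and the optimal action values restores polynomial sample complexity (Du et al., 2021), but not polynomial time, unless NP = RP (Kane et al., 2022). Efficient algorithms for stochastic environments have therefore assumed structure in the whole environment, such as linear dynamics or closure under Bellman updates.

Wang et al. (2008) proposed representing visit distributions instead, as convex combinations of basis distributions. They observed that dual updates stay bounded where primal updates diverge, and they concentrated on planning. However, their approximate updates use the basis only through the value functions it induces. This leaves open whether the dual representation makes any hard learning problem easy. Later work on dual approximation has treated planning with known dynamics (Abbasi-Yadkori et al., 2019), exploration when the visit distributions of *all* policies are linear (Huang et al., 2023), and evaluation of a given policy (van der Laan and Kallus, 2026).

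In this paper, we show that in the dual it suffices to represent a single policy. Our main result (Theorem 7) is a polynomial time algorithm with $\sqrt T$ regret against every policy whose flow is a mixture of the basis. To our knowledge, it is the first polynomial time exploration guarantee for general stochastic environments that assumes a linear representation of only one policy. We deduce that the matrix representation of Wang et al. also suffices (Theorems 9 and 10), and we show that their vector representation does not (Theorem 12).

| Linearly represented for an optimal policy | Episodes needed | Polynomial time |
|---|---|---|
| action values | exponential (Weisz et al., 2021) | no |
| visit vector $d$ | exponential | no |
| flow $F$ | polynomial | yes, for mixtures |
| successor matrix $H$ | polynomial | yes, in finite horizon |

The closest earlier results are model based. Linear mixture models (Modi et al., 2020; Ayoub et al., 2020) must describe every action in every state, and their algorithms plan over the state space. Coverability bounds (Xie et al., 2023; Amortila et al., 2024) restrict the true visit distributions of a whole class of policies. Appel and Kosoy (2025) allow partial models, which they test by betting, but do not address computation. Flows are a standard variable in tabular RL (Rosenberg and Mansour, 2019; Neu and Pike-Burke, 2020). In the tabular case our bound recovers the $\sqrt{|S||A|T}$ dependence of Tiapkin et al. (2025).

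## 2. Preliminaries

We consider a Markov decision process (MDP) with finite sets of states $S$ and actions $A$, and write $x=(s,a)$ for a state-action pair. The MDP is given by

- an unknown $|S||A|\times|S|$ transition matrix $P$;
- an initial distribution $\mu$; and
- a discount factor $\gamma\in[1/2,1)$, with effective horizon $\tau=1/(1-\gamma)$.

Let $\Xi$ be the $|S|\times|S||A|$ matrix that sums over actions. A stationary policy $\pi$ corresponds to a block diagonal matrix $\Pi$ with entries $\Pi(s,sa)=\pi(a|s)$, so $\Pi\Xi^\top=I$. Its successor matrix and visit vector are
$$H_\pi=(1-\gamma)(I-\gamma P\Pi)^{-1},\qquad d_\pi^\top=\mu^\top\Pi H_\pi .$$
For a reward vector $r$ with entries in $[0,1]$, its normalized return is $d_\pi^\top r\in[0,1]$.

Learning proceeds in $T\ge2$ episodes of $L=\lceil\tau\ln T\rceil$ steps, each starting from a fresh draw of $\mu$. The reward vector $r_t$ is fixed before episode $t$, possibly as a function of the past. The learner can evaluate its entries once the episode ends. A fixed known reward is the main special case. The learner earns $R_t=(1-\gamma)\sum_{h<L}\gamma^hr_t(x_{t,h})$, and its regret against a visit vector $d$ is
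$$\mathrm{Reg}_T(d)=\mathbb E\sum_{t=1}^T\big(d^\top r_t-R_t\big).$$
Throughout, $\Lambda=\ln(1+T)>1$.

## 3. Linear Programming

The dual linear program maximizes $d^\top r$ subject to $d\ge0$ and $\Xi d=(1-\gamma)\mu+\gamma P^\top d$. This constraint sums over all predecessors of a state, which a learner cannot observe. We therefore split it in two, using a nonnegative $|S||A|\times|S|$ matrix $F$ with row sums $d=F\mathbf 1$:
$$\Xi d=(1-\gamma)\mu+\gamma F^\top\mathbf 1,\tag{1}$$
$$F(x,\cdot)=d(x)P(x,\cdot)\quad\text{for all }x.\tag{2}$$
We call $F$ *balanced* if it satisfies (1). The *flow* of a policy is $F_\pi=\mathrm{diag}(d_\pi)P$.

**Lemma 1** *A matrix $F\ge0$ satisfies (1) and (2) if and only if it is the flow of a policy.*

**Proof** A flow satisfies (2) by definition. It satisfies (1) because $d_\pi^\top=(1-\gamma)\mu^\top\Pi+\gamma d_\pi^\top P\Pi$. Conversely, let $\pi(a|s)\propto d(s,a)$, so that $d=\Pi^\top\Xi d$. Then (1) and (2) show that $d$ solves the same equation as $d_\pi$, and the solution is unique. ■

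Constraint (1) does not involve $P$. Constraint (2) holds row by row, so it can be tested at whichever pairs the learner happens to visit.

### 3.1 Linear Approximation

Let $F^{(1)},\dots,F^{(k)}$, with $k\ge2$, be nonnegative $|S||A|\times|S|$ matrices, each with entries summing to one. They need not satisfy (1) or (2). For $w$ in the simplex, define
$$F_w=\sum_iw_iF^{(i)},\qquad d_w=F_w\mathbf 1,\qquad \pi_w(a|s)=\frac{d_w(s,a)}{\sum_{b}d_w(s,b)},\qquad P_w(x,\cdot)=\frac{F_w(x,\cdot)}{d_w(x)}.$$
Any fixed distribution is used when a denominator vanishes. We write $d^{(i)}$ and $P^{(i)}$ for the corresponding objects of a single basis element. The *coverage* of the basis is
$$C=\sum_x\rho(x),\qquad\text{where }\rho(x)=\max_id^{(i)}(x).$$
Always $1\le C\le k$, and any known upper bound can replace $C$ below.

For $\varepsilon\in[0,1]$, we call weights $u$ in the simplex *$\varepsilon$-accurate* if

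1. $F_u$ violates (1) by at most $\varepsilon$ in $\ell_1$; and
2. whenever the learner executes a pair $x$ with $d_u(x)>0$, the law of the next state given the entire past is within $\varepsilon$ of $P_u(x,\cdot)$ in $\ell_1$.

If $F_u=F_\pi$, then $u$ is $0$-accurate and $d_u=d_\pi$. Accuracy is our only assumption on the dynamics. At pairs with $d_u(x)=0$, transitions may even be chosen by an adaptive adversary.

Note that $C$ is a property of the basis alone. For example, let a state consist of a stage $h\le n$ and a string in $\{0,1\}^n$, initially uniform, and let there be three actions. Basis element $(h,a)$ asserts that at stage $h$ the string is uniform, action $a$ is taken, and the next bit is redrawn. One more element describes the absorbing last stage. If one unknown action per stage behaves as asserted, then accurate weights exist with $k=3n+1$. If the other two actions set the bit to 0 and to 1, the policies $\pi_w$ can reach any of the $2^n$ final strings with certainty. The coverability of the environment is then exponential.

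## 4. RL with Dual Representations

The algorithm starts from uniform weights $w$. In each episode it follows $\pi_w$, observes $s_0,a_0,\dots,s_L$, and updates $w$. Its parameters are a step size $\eta>0$, a smoothing constant $\beta>0$ and the tolerance $\varepsilon$. We describe one episode and omit the index $t$. All weights remain positive, so $d_w(x)=0$ only if $\rho(x)=0$.

### 4.1 Policy Evaluation

The learner evaluates $\pi_w$ under its own model $P_w$. The real trajectory may visit pairs to which $d_w$ gives very little mass, and importance weights are then large. To control them, the evaluation stops at $x$, with payoff $-1$, with probability
$$\kappa(x)=\frac{\beta\rho(x)}{d_w(x)+\beta\rho(x)},$$
where $\kappa(x)=1$ if $\rho(x)=0$. Thus we define $v$, $q$ and $m$ by
$$v=\Pi_wq,\qquad m=P_wv,\qquad q(x)=-\kappa(x)+(1-\kappa(x))\big[(1-\gamma)r(x)+\gamma m(x)\big].\tag{3}$$
By contraction these equations have a unique solution, with entries in $[-1,1]$. These vectors are never stored: their entries are estimated on demand by sampling from the basis.

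### 4.2 Weight Update

Along the real trajectory, write $\kappa_h=\kappa(x_h)$ and $m_h=m(x_h)$. Starting from $\theta_0=1$ and $K_0=1/T$, set
$$\theta_{h+1}=\gamma(1-\kappa_h)\theta_h,\qquad K_{h+1}=K_h+\theta_h\kappa_h .$$
Here $\theta_h$ is a discounted survival probability, and $K_h$ accumulates the probability of having stopped. Define importance weights and test functions by
$$\lambda_h^i=\frac{\gamma\theta_h\,d^{(i)}(x_h)}{d_w(x_h)+\beta\rho(x_h)},\qquad \psi_h(y)=v(y)+\frac{K_{h+1}}8\big(v(y)+m_h\big)^2,$$
with $\lambda_h^i=0$ if $\rho(x_h)=0$. Basis element $i$ receives the gain $g_i=p_i+c_i$, a prediction plus a correction:
$$p_i=\tau\sum_{s,a,y}F^{(i)}(sa,y)\big[(1-\gamma)r(s,a)+\gamma v(y)-v(s)\big],\tag{4}$$
$$c_i=\sum_{h<L}\lambda^i_h\big[\psi_h(s_{h+1})-(P^{(i)}\psi_h)(x_h)+2\varepsilon\big].\tag{5}$$
The update is
$$w_i'\ \propto\ w_i\exp(\eta\hat g_i),\tag{6}$$
where $\hat g$ is a Monte Carlo estimate of $g$ with accuracy $1/T$.

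Several ingredients are familiar. The gain has the form of a doubly robust estimate (Jiang and Li, 2016), although its denominator $d_w$ need not resemble the true visit distribution. The term $\beta\rho$ is a form of implicit exploration (Neu, 2015), and stopping resembles the contraction device of Cassel and Rosenberg (2024). The quadratic part of $\psi_h$ builds the law of total variance (see Azar et al., 2013) into the update. This lets us use that law on real trajectories even when $P_w$ is wrong.

## 5. Regret Analysis

We show that, up to a common baseline, accurate weights gain at least the return they promise, while the current weights gain at most the return actually earned. Expectations in Lemmas 3 and 4 are conditional on everything fixed before the episode.

### 5.1 Gains

We first record some elementary facts.

**Lemma 2** *On every trajectory:*

*(a) $\theta_h\le\gamma^h$ and $K_L-K_0\le1$;*

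*(b) $\sum_iw_i\lambda^i_h=\theta_{h+1}$ and $\lambda^i_h\le(K_{h+1}-K_h)/\beta$;*

*(c) $\sum_iu_i\lambda_h^iP^{(i)}(x_h,\cdot)=\big(\sum_iu_i\lambda^i_h\big)P_u(x_h,\cdot)$ for all weights $u$;*

*(d) $-1\le\psi_h\le2$ and $|\psi_h(y)-\psi_h(y')|\le2|v(y)-v(y')|$.*

**Proof** For (a), note that $\theta_{h+1}\le\gamma\theta_h$ and $\theta_h\kappa_h\le\theta_h-\theta_{h+1}$. Part (b) follows from the definition of $\kappa$ and from $d^{(i)}\le\rho$. Part (c) holds because $\lambda_h^i$ is proportional to $d^{(i)}(x_h)$. For (d), we have $K_{h+1}\le2$, so on $[-1,1]$ the map $z\mapsto z+K_{h+1}(z+m_h)^2/8$ has values in $[-1,2]$ and derivative in $[0,2]$. ■

**Lemma 3** *If $u$ is $\varepsilon$-accurate, then $\mathbb E[u^\top g]\ge d_u^\top r-\mu^\top v-\tau\varepsilon$.*

**Proof** By (4) and the first accuracy condition,
$$u^\top p=d_u^\top r+\tau v^\top(\gamma F_u^\top\mathbf 1-\Xi d_u)\ge d_u^\top r-\mu^\top v-\tau\varepsilon .$$
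By Lemma 2(c), term $h$ of $u^\top c$ is
$$\Big(\sum_iu_i\lambda_h^i\Big)\big[\psi_h(s_{h+1})-(P_u\psi_h)(x_h)+2\varepsilon\big].$$
The first factor is nonnegative and vanishes unless $d_u(x_h)>0$. Both it and $\psi_h$ are determined before $s_{h+1}$ is drawn. Since $\psi_h$ takes values in an interval of length 3, the second accuracy condition gives the bracket a conditional mean of at least $2\varepsilon-3\varepsilon/2\ge0$. ■

The next lemma is the key step, and it holds for arbitrary real dynamics. Define
$$\sigma_h^2=\sum_yP_w(x_h,y)\big(v(s_{h+1})-v(y)\big)^2,\qquad Z=\sum_{h<L}\theta_{h+1}K_{h+1}\sigma_h^2 .$$

**Lemma 4** $\ \mathbb E[w^\top g]\le\mathbb E[R]-\mu^\top v-\tfrac18\mathbb E[Z]+2\tau\beta C+2\tau\varepsilon+2/T$.

**Proof** Since $\pi_w$ is the conditional distribution of $d_w$, we have $\sum_{s,a}d_w(s,a)v(s)=d_w^\top q$. Hence (3) gives
$$w^\top p=\tau\sum_xd_w(x)\kappa(x)\big[1+(1-\gamma)r(x)+\gamma m(x)\big]\le2\tau\beta C,$$
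where we used $d_w\kappa\le\beta\rho$.

Now write $v_h=v(s_h)$, and let $\omega_h$ be the variance of $v$ under $P_w(x_h,\cdot)$. Under that distribution, $(v+m_h)^2$ has mean $4m_h^2+\omega_h$. Since $\sigma_h^2=(v_{h+1}-m_h)^2+\omega_h$, we have
$$(v_{h+1}+m_h)^2-4m_h^2-\omega_h=2(v_{h+1}^2-m_h^2)-\sigma_h^2 .$$
By Lemma 2(a–c), it follows that
$$w^\top c\le X+\tfrac14Y-\tfrac18Z+2\tau\varepsilon,\tag{7}$$
where
$$X=\sum_h\theta_{h+1}(v_{h+1}-m_h),\qquad Y=\sum_h\theta_{h+1}K_{h+1}(v_{h+1}^2-m_h^2).$$

To bound $X$, multiply (3) by $\theta_h$ to get
$$\theta_hq(x_h)\le-\theta_h\kappa_h+(1-\gamma)\gamma^hr(x_h)+\theta_{h+1}m_h .$$
Actions are drawn from $\pi_w$, so $\mathbb E[\theta_hq(x_h)]=\mathbb E[\theta_hv_h]$. Telescoping, and using $\theta_L\le\gamma^L\le1/T$, yields
$$\mathbb E[X]\le\mathbb E[\theta_Lv_L-v_0+R-(K_L-K_0)]\le\mathbb E[R]-\mu^\top v-\mathbb E[K_L]+2/T.\tag{8}$$

To bound $Y$, note that $q(x)$ is a convex combination of $-1$, $r(x)$ and $m(x)$, with weight $\gamma(1-\kappa(x))$ on $m(x)$. The function $1-z^2$ is concave and nonnegative on $[-1,1]$. Averaging over $a_h$ alone, Jensen's inequality therefore gives
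$$\mathbb E_{a_h}\big[\theta_{h+1}(1-m_h^2)\big]\le\theta_h(1-v_h^2).$$
Let $U_h=K_h\theta_h(1-v_h^2)\ge0$. Term $h$ of $Y$ equals
$$K_{h+1}\theta_{h+1}(1-m_h^2)-U_{h+1}\ \le\ (K_{h+1}-K_h)+K_h\theta_{h+1}(1-m_h^2)-U_{h+1}.$$
As $K_h$ is determined before $a_h$, this has expectation at most $\mathbb E[K_{h+1}-K_h+U_h-U_{h+1}]$. Summing and using $U_0\le K_0$ gives $\mathbb E[Y]\le\mathbb E[K_L]$. Substituting this and (8) into (7), and adding the bound on $w^\top p$, proves the result. ■

### 5.2 Variance

The negative term in Lemma 4 is what pays for the variance of the update. Split $c_i=c_i'+c_i''$, where $c_i''=2\varepsilon\sum_h\lambda^i_h$.

**Lemma 5** *On every trajectory, $|c_i|\le5/\beta$ and*
$$\sum_iw_i(c_i')^2\le\frac{4\Lambda Z}\beta,\qquad\sum_iw_i(c_i'')^2\le\frac{4\tau\varepsilon^2}\beta .$$

**Proof** Lemma 2 gives $\sum_h\lambda_h^i\le1/\beta$ and $\sum_{i,h}w_i\lambda^i_h\le\tau$, and bounds each bracket in (5) by 5 in absolute value. This proves the first and last claims.

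Let $e^i_h=\sum_yP^{(i)}(x_h,y)(v(s_{h+1})-v(y))^2$. By Lemma 2(d), $|c_i'|\le2\sum_h\lambda_h^i\sqrt{e^i_h}$. The Cauchy–Schwarz inequality then gives
$$(c_i')^2\le4\Big(\sum_h\frac{\lambda^i_h}{K_{h+1}}\Big)\Big(\sum_h\lambda^i_hK_{h+1}e^i_h\Big).$$
By Lemma 2(b), the first sum is at most
$$\frac1\beta\sum_h\frac{K_{h+1}-K_h}{K_{h+1}}\le\frac1\beta\ln\frac{K_L}{K_0}\le\frac\Lambda\beta .$$
By Lemma 2(b,c), $\sum_iw_i\lambda^i_he^i_h=\theta_{h+1}\sigma_h^2$. So the average of the second sum under $w$ is $Z$. ■

### 5.3 Computation

We count each of the following as one operation, along with real arithmetic:

- evaluating $r(x)$, $d^{(i)}(x)$ or $\sum_ad^{(i)}(s,a)$;
- sampling from $F^{(i)}$, either unconditionally or given $s$ or $(s,a)$.

Neither involves the environment.

**Lemma 6** *In expected time polynomial in $k$, $\tau$, $T$ and $1/\beta$, one can run an episode and compute $\hat g$ such that $\|\hat g-g\|_\infty\le1/T$ with probability at least $1-1/T^2$.*

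**Proof** To sample from $\pi_w(\cdot|s)$ or $P_w(x,\cdot)$, draw $i$ with probability proportional to $w_i\sum_ad^{(i)}(s,a)$ or $w_id^{(i)}(x)$, respectively. Then sample from the corresponding conditional of $F^{(i)}$. This takes $O(k)$ operations, as does evaluating $\kappa(x)$.

Simulate $\pi_w$ and $P_w$ from $s$. At each pair $x$, stop with payoff $-1$ with probability $\kappa(x)$. Otherwise, stop with payoff $r(x)$ with probability $1-\gamma$. The expected length is at most $\tau$, and by (3) the mean payoff is $v(s)$. The product of two independent payoffs has mean $v(s)^2$.

Consequently the $O(kL)$ numbers
$$p_i/(2\tau),\quad v(s_{h+1}),\quad m_h,\quad (P^{(i)}v)(x_h),\quad (P^{(i)}v^2)(x_h)$$
are means of variables in $[-1,1]$ that we can sample. Each bracket in (5) is a quadratic polynomial in these numbers with bounded coefficients. An error of $\zeta$ in each therefore changes $g_i$ by $O((\tau+1/\beta)\zeta)$. Hoeffding's inequality and a union bound finish the proof. ■

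### 5.4 Main Result

Let $B$ be any constant for which $|p_i|\le B-1$ always holds. By (4) we can take $B=3\tau$. If every basis element is balanced, then $p_i=d^{(i)\top}r-\mu^\top v$, and we can take $B=3$. Set
$$D=3B^2+192\,\tau C\Lambda,\qquad\eta=\sqrt{\frac{\ln k}{DT}},\qquad\beta=96\Lambda\eta .$$

**Theorem 7** *For every $\varepsilon$-accurate $u$, the update (6) satisfies*
$$\mathrm{Reg}_T(d_u)\le30\sqrt{\tau(C\Lambda+\tau)\,T\ln k}+4\tau\varepsilon T+6 .$$
*If every basis element is balanced, $C\Lambda+\tau$ can be replaced by $C\Lambda$. The expected running time is polynomial in $k$, $\tau$ and $T$, and independent of $|S|$ and $|A|$.*

**Proof** Both bounds follow from
$$\mathrm{Reg}_T(d_u)\le2\sqrt{DT\ln k}+4\tau\varepsilon T+6.\tag{9}$$
This is trivial if $T<2\ln k$, so assume otherwise. Then $\eta B\le1/2$.

By Lemma 6, with probability at least $1-1/T$ no estimate fails. Replacing failed estimates by the exact gains changes the regret by at most 2. We may therefore analyze a run in which $\|\hat g_t-g_t\|_\infty\le1/T$ always holds.

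By Lemma 5, $\eta|\hat g_i|\le\eta B+5\eta/\beta\le1$. Apply $e^z\le1+z+z^2$ to the increments of $\ln\sum_i\exp(\eta\sum_t\hat g_{t,i})$. This gives the usual exponential weights bound
$$\sum_t(u-w_t)^\top g_t\le2+\frac{\ln k}\eta+\eta\sum_t\sum_iw_{t,i}\,\hat g_{t,i}^2 ,$$
where the 2 accounts for the difference between $\hat g$ and $g$. Since $\hat g_i^2\le3(B^2+(c_i')^2+(c_i'')^2)$, Lemma 5 and the choice of $\beta$ give
$$\eta\sum_iw_{t,i}\,\hat g_{t,i}^2\le3\eta B^2+\tfrac18Z_t+\tau\varepsilon .$$
On the other hand, Lemmas 3 and 4 give
$$\mathbb E[d_u^\top r_t-R_t]\le\mathbb E\big[(u-w_t)^\top g_t-\tfrac18Z_t\big]+2\tau\beta C+3\tau\varepsilon+2/T .$$
When we sum over $t$, the terms in $Z_t$ cancel. What remains is $\ln k/\eta+\eta DT+4\tau\varepsilon T+4$, and adding 2 for failed estimates proves (9). The running time follows from Lemma 6 and $C\le k$. ■

In particular, suppose the reward is fixed and $F_\pi$ is a mixture of the basis. After $\tilde O(\tau(C+\tau)\ln k/\alpha^2)$ episodes, the policy of a uniformly chosen episode has expected return at least $d_\pi^\top r-\alpha$. The policy $\pi$ need not be optimal.

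## 6. Other Dual Representations

### 6.1 Linear Subspaces

The primal lower bounds concern the span of arbitrary features. The same freedom is available in the dual, with no condition on signs or norms. The result in this subsection is statistical only.

We use the following facts about a polytope $\mathcal K$ of dimension at most $k$ (Nesterov and Nemirovskii, 1994). It has a self-concordant barrier $\Phi$ with parameter $O(k)$. The unit ball of the Hessian norm $\|\cdot\|_F$, centered at a relative interior point $F$, lies in $\mathcal K$. If $F_1$ minimizes $\Phi$, then $\Phi((1-\alpha)F+\alpha F_1)-\Phi(F_1)=O(k\ln(1/\alpha))$ for all $F\in\mathcal K$.

Moreover, for linear gains $g_t$, let $F_t$ maximize $\eta\sum_{j<t}g_j(F)-\Phi(F)$. Suppose each $g_t$ has dual norm at most $M\le1/(4\eta)$ at $F_t$. Then (Abernethy et al., 2012)
$$\sum_tg_t(F-F_t)\le2\eta M^2T+\big(\Phi(F)-\Phi(F_1)\big)/\eta.\tag{10}$$

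**Theorem 8** *Given any $k$-dimensional linear space of matrices, there is a learner with $\mathrm{Reg}_T(d_\pi)=O(\tau\sqrt{kT\ln T})$ for every policy $\pi$ whose flow lies in that space.*

**Proof** Assume $k\ln T\le T$, since the claim is otherwise trivial. Let $\mathcal K$ be the polytope of nonnegative matrices in the space whose entries sum to one, and use its vertices as the basis.

Choose a linear basis of the span of $\mathcal K$, consisting of members of $\mathcal K$, with maximal absolute determinant. By Cramer's rule, every member of $\mathcal K$ has coefficients in $[-1,1]$. It is therefore dominated entrywise by the sum of at most $k$ fixed distributions, so $C\le k$.

Take $\varepsilon=0$ and $\beta=1/T$. The gain defined by (4) and (5) is linear in $F^{(i)}$, so it extends to a linear function $g_t$ of matrices. Its correction part at a matrix $G$ is
$$\sum_h\frac{\theta_{h+1}}{d_w(x_h)}\sum_yG(x_h,y)\big[\psi_h(s_{h+1})-\psi_h(y)\big],$$
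omitting terms with $\rho(x_h)=0$. Choose $F_t$ as in (10). It is a positive mixture $F_w$ of the vertices, so Lemmas 3 and 4 give
$$\mathrm{Reg}_T(d_\pi)\le\mathbb E\sum_tg_t(F_\pi-F_t)+2\tau k+2 .$$

If $\|G\|_{F_t}\le1$, then $F_t\pm G\ge0$, so $|G|\le F_t$ entrywise. Hence $|g_t(G)|\le2\tau+3\tau$, and we can take $M=5\tau$. Apply (10) with $\eta=\sqrt{k\ln T/T}/(20\tau)$ at the point $(1-T^{-2})F_\pi+T^{-2}F_1$. Since $|g_t|\le2\tau+5T$ on $\mathcal K$, moving from this point to $F_\pi$ costs $O(\tau)$ in total. ■

### 6.2 Matrix Representation

We now turn to the approximation scheme of Wang et al. (2008). Let $\Upsilon^{(1)},\dots,\Upsilon^{(k)}$ be nonnegative, row normalized $|S||A|\times|S||A|$ matrices, and write $H_w=\sum_iw_i\Upsilon^{(i)}$. Assume that $|A|\ge2$, that episodes start at a fixed state $s_0$, and that
$$H_\pi=H_{w^*}\quad\text{for some unknown policy }\pi\text{ and unknown }w^*\text{ in the simplex}.\tag{11}$$
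This implies that the action values of $\pi$ are linear in the features $\Upsilon^{(i)}r$, which is the type of assumption known to be insufficient. The matrices themselves carry more information.

**Theorem 9** *Under (11), there is a learner with $\mathrm{Reg}_T(d_\pi)=\tilde O(k\sqrt{\tau|A|T})$, where the hidden factors are logarithmic in $\tau$, $|A|$ and $T$.*

**Proof** Let $\mathcal W$ be the set of weights $w$ for which $H_w=(1-\gamma)(I-\gamma G_w)^{-1}$ for some stochastic matrix $G_w$. It contains $w^*$, with $G_{w^*}=P\Pi$. Let $\zeta=1/(8\tau^2T)$, and let $\mathcal N$ be a maximal $\zeta$-separated subset of $\mathcal W$ in $\ell_1$. A volume comparison gives $|\mathcal N|\le(3/\zeta)^k$.

For $a\in A$ and $w\in\mathcal N$, define the basis element
$$F^{(a,w)}=\mathrm{diag}\big(H_w(s_0a,\cdot)\big)\,G_w\Xi^\top .$$
It is balanced because $H_w=(1-\gamma)I+\gamma H_wG_w$. Its row sums are dominated by $\sum_{b,i}\Upsilon^{(i)}(s_0b,\cdot)$. Thus the basis has coverage at most $k|A|$, despite its size.

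Choose $w\in\mathcal N$ within $\zeta$ of $w^*$. In the maximum row sum norm, $\|H_w-H_\pi\|\le\zeta$, and both inverses have norm at most $2\tau$. From
$$\gamma(G_w-P\Pi)=(1-\gamma)H_\pi^{-1}(H_w-H_\pi)H_w^{-1}$$
we obtain $\|G_w\Xi^\top-P\|\le8\tau\zeta=1/(\tau T)$.

Let $u$ put weight $\pi(a|s_0)$ on $(a,w)$. Then $u$ is $1/(\tau T)$-accurate and $\|d_u-d_\pi\|_1\le\zeta$. The balanced case of Theorem 7 gives the result. ■

This learner enumerates a net. Enumeration is unnecessary in finite horizon problems, which is the setting of the primal hardness results. Suppose $S$ is divided into known stages $S_0=\{s_0\},S_1,\dots,S_n=\{\bot\}$, that $\bot$ is absorbing, and that every other transition advances one stage. For any row of any $\Upsilon^{(i)}$, suppose we can evaluate an entry or the mass of a stage, and can sample from the row or from its restriction to a stage.

**Theorem 10** *In a finite horizon problem satisfying (11), there is a learner with*
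$$\mathrm{Reg}_T(d_\pi)=O\Big(\tau\sqrt{(k|A|\Lambda+\tau^2)\,T\ln(k|A|)}\Big)$$
*whose expected running time is polynomial in $k$, $|A|$, $\tau$ and $T$.*

**Proof** For $x$ at stage $h\le n-2$, define
$$N^{(j)}(x,y)=\frac{\sum_{b}\Upsilon^{(j)}(x,yb)}{(1-\gamma)\gamma}\quad\text{for }y\in S_{h+1},$$
and set the other entries of that row to zero. Let all remaining rows be the point mass at $\bot$. Every row sum of $N^{(j)}$ is at most $2\tau$.

For $h\le n-2$, a state of $S_{h+1}$ can be visited only one step after $x$. So (11) gives $P=\sum_jw_j^*N^{(j)}$, and therefore
$$F_\pi=\sum_{a,i,j}\pi(a|s_0)\,w_i^*w_j^*\,F^{(a,i,j)},\qquad F^{(a,i,j)}=\mathrm{diag}\big(\Upsilon^{(i)}(s_0a,\cdot)\big)N^{(j)} .$$
This is a mixture of $k^2|A|$ nonnegative matrices, each of total mass at most $2\tau$, with coverage at most $2\tau k|A|$.

The proof of (9) used normalization only to bound $|p_i|$ and $d_u^\top r$. Here $|p_i|\le4\tau^2$ and $d_u=d_\pi$. So (9) holds with $B=5\tau^2$ and $\varepsilon=0$, which gives the regret bound.

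In Lemma 6, sums and draws over actions are now done by enumeration. To estimate (4), draw $x$ from $\Upsilon^{(i)}(s_0a,\cdot)$, draw $y$ from the normalized row $N^{(j)}(x,\cdot)$, and multiply by that row's sum. ■

## 7. Lower Bounds

### 7.1 Optimality of the Rate

The standard contextual bandit construction (see Agarwal et al., 2012) shows that the bound of Theorem 7 is tight.

**Theorem 11** *Let $b\ge\tau$ and $n\ge1$ be integers, and let $T\ge bn$. There is a balanced basis with $k=b^n$ and $b\le\tau C\le2b$ such that every learner, on some MDP whose optimal flow is in the basis, has regret at least*
$$\frac{\sqrt{bnT}}{64}\ \ge\ \frac1{64}\sqrt{\frac{\tau C\,T\ln k}{2\ln(\tau C)}} .$$

**Proof** The start state is uniform on $[n]$, and there are $b$ actions. For $\sigma\in[b]^n$, action $a$ in state $s$ leads to an absorbing state of reward 1 with probability $\frac12+\Delta\mathbf 1\{a=\sigma_s\}$, where $\Delta=\sqrt{bn/T}/8$. Otherwise it leads to an absorbing state of reward 0. Start states have reward 0. The basis consists of the optimal flows of these MDPs, with a fixed action in the absorbing states. Thus $C=(1-\gamma)b+\gamma$.

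Draw $\sigma$ uniformly, and fix $s$ and $t$. Let $A_t(s)$ be the action the learner would take if episode $t$ began at $s$. Compare with the MDP in which the advantage at $s$ is removed, which does not depend on $\sigma_s$. In that MDP, $A_t(s)=\sigma_s$ has probability $1/b$, and the pair $(s,\sigma_s)$ is tried $T/(bn)$ times on average. Each trial contributes at most $4\Delta^2$ to the relative entropy between the two laws. Pinsker's and Jensen's inequalities give
$$\Pr[A_t(s)=\sigma_s]\le1/b+\Delta\sqrt{2T/(bn)}\le3/4 .$$
The regret is therefore at least $\gamma\Delta T/4\ge\sqrt{bnT}/64$. ■

### 7.2 Vector Representation

One might hope to represent only $d_\pi=F_\pi\mathbf 1$, which already determines the policy and its return. A combination lock with hidden state types (see Krishnamurthy et al., 2016, 2025) rules this out.

**Theorem 12** *Let $\tau=n\ge4$ be an integer and let $T\le2^{n-3}$. There are $2n+1$ distributions over state-action pairs, with $|A|=2$, and a known reward with the following property. Every learner has regret at least $T/16$ on some MDP whose optimal visit vector is a mixture of these distributions.*

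**Proof** Each of the stages $0,\dots,n-1$ has $2N$ states, where $N=4nT^2$. They are labeled by a hidden, uniformly random bijection with $\{\text{clear},\text{trapped}\}\times[N]$. The start state is uniform on stage 0. Draw a password $\sigma$ uniformly from $\{0,1\}^n$.

From a clear state at stage $h$, action $\sigma_h$ leads to a uniform clear state at the next stage. Every other pair leads to a uniform trapped state. After the last stage, these two outcomes are replaced by absorbing states of reward 1 and 0, respectively. All other rewards are 0.

Playing $\sigma_h$ throughout stage $h$ is optimal and has return $\gamma^n/2$. Under this policy the state is uniform at every stage. Its visit vector is thus a mixture of the $2n$ distributions "uniform state at stage $h$, action $a$" and the uniform distribution on the two absorbing states with a fixed action.

The indices in $[N]$ of all visited states can be drawn in advance. With probability at least $1-nT^2/(2N)=7/8$, no index repeats within a stage. Given this event, each observed state is uniform among the unseen states of its stage, whatever the password and the hidden types. Until the learner first plays all of $\sigma$, every episode also ends in the state of reward 0. Its observations up to that time can therefore be generated without knowing $\sigma$.

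It follows that the learner ever plays $\sigma$ with probability at most $T2^{-n}+1/8\le1/4$. Its regret is at least $\gamma^nT/4\ge T/16$. ■

## 8. Conclusion

We have shown that dual representations have an advantage over primal ones that goes beyond boundedness. A linear representation of one policy's values, or of its state-action visits, leaves exploration exponentially hard. A mixture representation of its transitions makes exploration possible in polynomial time, at a rate that is optimal up to logarithms for balanced bases. The successor matrix contains this information, and so it suffices as well.

The results have limitations. They bound expected regret, and they assume that rewards can be evaluated and that the tolerance $\varepsilon$ is known. An unknown reward can be recorded in the next state, but the basis must then predict it too. The main question we leave open is computational: Theorem 9 holds for every discounted MDP, but we obtain polynomial time for successor matrices only when states are arranged in stages.

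## References

Y. Abbasi-Yadkori, P. Bartlett, X. Chen, and A. Malek. Large-scale Markov decision problems via the linear programming dual. arXiv:1901.01992, 2019.

J. Abernethy, E. Hazan, and A. Rakhlin. Interior-point methods for full-information and bandit online learning. *IEEE Transactions on Information Theory*, 2012.

A. Agarwal, M. Dudík, S. Kale, J. Langford, and R. Schapire. Contextual bandit learning with predictable rewards. In *AISTATS*, 2012.

P. Amortila, D. Foster, and A. Krishnamurthy. Scalable online exploration via coverability. In *ICML*, 2024.

A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, and L. Yang. Model-based reinforcement learning with value-targeted regression. In *ICML*, 2020.

M. Azar, R. Munos, and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

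A. Cassel and A. Rosenberg. Warm-up free policy optimization: Improved regret in linear Markov decision processes. In *NeurIPS*, 2024.

S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. In *ICML*, 2021.

A. Huang, J. Chen, and N. Jiang. Reinforcement learning in low-rank MDPs with density features. In *ICML*, 2023.

N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. In *ICML*, 2016.

D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gap in reinforcement learning. In *COLT*, 2022.

A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. In *NeurIPS*, 2016.

A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

A. Modi, N. Jiang, A. Tewari, and S. Singh. Sample complexity of reinforcement learning using linearly combined model ensembles. In *AISTATS*, 2020.

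Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NeurIPS*, 2015.

G. Neu and C. Pike-Burke. A unifying view of optimism in episodic reinforcement learning. In *NeurIPS*, 2020.

A. Rosenberg and Y. Mansour. Online convex optimization in adversarial Markov decision processes. In *ICML*, 2019.

D. Tiapkin, E. Chzhen, and G. Stoltz. Narrowing the gap between adversarial and stochastic MDPs via policy optimization. In *AISTATS*, 2025.

L. van der Laan and N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.

T. Wang, D. Lizotte, M. Bowling, and D. Schuurmans. Dual representations for dynamic programming. Manuscript, 2008.

G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In *ALT*, 2021.

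G. Weisz, C. Szepesvári, and A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. In *ALT*, 2022.

T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. In *ICLR*, 2023.
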